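\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Regularity of multiple roots\\ from eigenvectors of the companion matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zeng's method for computing multiple roots rests on a regularity theorem: for fixed multiplicities, the Jacobian of the map from roots to coefficients has full column rank if and only if the roots are distinct. We prove this theorem by observing that each column of the Jacobian is an eigenvector of the companion matrix, with the corresponding root as its eigenvalue. The same observation gives the exact rank at every point. For data close to a polynomial with the prescribed multiplicities, one standard contraction estimate then gives both the local convergence of the Gauss-Newton iteration and an error bound for the nearby least squares solution. The bound has no residual term and no higher order terms.
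\end{abstract}

\section{Introduction}

This paper gives a short proof of the theorem underlying Zeng's method \cite{zeng} for multiple roots of inexact polynomials. Fix positive integers $\ell_1,\dots,\ell_m$, and let $G_\ell$ send $(z_1,\dots,z_m)$ to the coefficients of
\[
f(x)=(x-z_1)^{\ell_1}\cdots(x-z_m)^{\ell_m}.
\]
The theorem \cite[Theorem 3.3]{zeng} states that the Jacobian of $G_\ell$ has full column rank exactly when $z_1,\dots,z_m$ are distinct.

An arbitrary perturbation of the coefficients usually splits a multiple root into a cluster. Kahan \cite{kahan} showed that the root has finite sensitivity if the perturbation preserves its multiplicity. Zeng made an algorithm of this insight by fitting $G_\ell(\bz)$ to the given coefficients in the least squares sense. The regularity theorem is what makes that problem nonsingular.

Our proof, in \S\ref{sec:reg}, consists of reading the identity
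\[
(x-z_j)\,\frac{\partial f}{\partial z_j}=-\ell_j f
\]
as an eigenvalue equation. It says that $\partial f/\partial z_j$ is an eigenvector of multiplication by $x$ modulo $f$, with eigenvalue $z_j$. The theorem thus becomes a case of the linear independence of eigenvectors belonging to distinct eigenvalues, and it needs nothing else. Earlier proofs are compared in \S\ref{sec:prev}.

We also reprove the results that \cite{zeng} draws from regularity. There, local convergence is deduced from a complex version of \cite[Theorem 10.2.1]{ds} that is stated without proof, and the error bound has a separate asymptotic argument. Here both follow from a contraction lemma proved in \S\ref{sec:gn}. Like the originals, these results are local and require distinct roots and a small residual. In \S\ref{sec:gcd} the same lemma gives the other convergence theorem of \cite{zeng}, on refining the greatest common divisor (GCD) of a polynomial and its derivative.

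\section{Preliminaries}

\subsection{Notation}

Boldface letters stand for complex column vectors, $A^H$ for the conjugate transpose of a matrix $A$, and $\|\cdot\|$ for the Euclidean norm or the operator norm it induces. We fix a diagonal weight matrix $W$ with positive diagonal entries and put $\|\ba\|_W=\|W\ba\|$. All balls are closed and have positive radius.

\subsection{A basic lemma}

We recall the following textbook fact together with its proof.

\begin{lemma}\label{lem:eig}
Eigenvectors of a linear map $T$ that belong to distinct eigenvalues are linearly independent.
\end{lemma}

\begin{proof}
A shortest nontrivial relation among them would have at least two terms. Applying $T-\lambda I$, with $\lambda$ the eigenvalue of one term, would remove just that term and give a shorter relation.
\end{proof}

\subsection{The Gauss-Newton map}\label{sec:gn}

This subsection is used only for the consequences of the regularity theorem. Let $G:\C^m\to\C^n$ be a polynomial map with Jacobian $J$, and let $U$ be the open set on which $J$ has full column rank. For $\bz\in U$ put
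\[
J^+(\bz)=\big[J(\bz)^HW^2J(\bz)\big]^{-1}J(\bz)^HW^2,
\qquad
\kappa(\bz)=\frac{1}{\sigma_{\min}(WJ(\bz))},
\]
where $\sigma_{\min}$ is the smallest singular value. Since $J^+$ is the Moore-Penrose inverse of $WJ$ multiplied on the right by $W$,
\begin{equation}\label{pinv}
J^+(\bz)J(\bz)=I,\qquad \|J^+(\bz)\bb\|\le\kappa(\bz)\,\|\bb\|_W\quad(\bb\in\C^n).
\end{equation}
The Gauss-Newton iteration for $G(\bz)=\ba$ is
\begin{equation}\label{gn}
\bz_{k+1}=N_\ba(\bz_k),\qquad\text{where}\quad
N_\ba(\bz)=\bz-J^+(\bz)\,[G(\bz)-\ba].
\end{equation}
The fixed points of $N_\ba$ are exactly the solutions in $U$ of the normal equation
\begin{equation}\label{normal}
J(\bz)^HW^2\,[G(\bz)-\ba]=0 .
\end{equation}
We study (\ref{gn}) by the classical method of differentiating the iteration map; see \cite[Chapter 10]{or}.

\begin{lemma}\label{lem:gn}
Let $\bz_*\in U$ and $0<\theta<1$. There are a ball $B\subset U$ centered at $\bz_*$ and constants $\eps,K>0$ such that the following hold for every $\ba$ with $\|\ba-G(\bz_*)\|_W\le\eps$.
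\begin{itemize}
\item[\rm(a)] $N_\ba$ maps $B$ into itself, and $\|N_\ba(\by)-N_\ba(\bz)\|\le\theta\|\by-\bz\|$ for $\by,\bz\in B$. In particular, $N_\ba$ has exactly one fixed point in $B$.
\item[\rm(b)] If $\ba=G(\bz_*)$, then $\|N_\ba(\bz)-\bz_*\|\le K^2\|\bz-\bz_*\|^2$ for $\bz\in B$.
\end{itemize}
\end{lemma}

\begin{proof}
The entries of $J^+$ are smooth functions on $U$ of the real and imaginary parts of $\bz$. Let $D$ denote the derivative in these real variables. By the product rule and $J^+J=I$,
\[
DN_\ba(\bz)\bh=-\big(DJ^+(\bz)\bh\big)\,[G(\bz)-\ba].
\]
Fix a ball in $U$ centered at $\bz_*$. By compactness there is a $K>0$, independent of $\ba$, such that on this ball
\begin{equation}\label{deriv}
\|DN_\ba(\bz)\|\le K\,\|G(\bz)-\ba\|_W,
\qquad
\|G(\bz)-G(\bz_*)\|_W\le K\,\|\bz-\bz_*\|.
\end{equation}
Let $B$ be a smaller concentric ball. Choose its radius $\rho$, and then $\eps$, so that
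\[
K(K\rho+\eps)\le\theta,\qquad \kappa(\bz_*)\,\eps\le(1-\theta)\rho .
\]
Then $\|DN_\ba\|\le\theta$ on $B$, and the mean value inequality gives the Lipschitz bound in (a). For $\bz\in B$, that bound and (\ref{pinv}) give
\[
\|N_\ba(\bz)-\bz_*\|\le\theta\rho+\|N_\ba(\bz_*)-\bz_*\|
\le\theta\rho+\kappa(\bz_*)\,\eps\le\rho .
\]
So $N_\ba(B)\subset B$, and Banach's fixed point theorem completes (a).

If $\ba=G(\bz_*)$, then $N_\ba(\bz_*)=\bz_*$, and (\ref{deriv}) gives $\|DN_\ba\|\le K^2\|\bz-\bz_*\|$ on the segment from $\bz_*$ to $\bz$. The mean value inequality now gives (b).
\end{proof}

\section{Roots with given multiplicities}

\subsection{Remarks on previous work}\label{sec:prev}

The closest earlier argument is Zeng's own \cite[Theorem 3.3]{zeng}. He computes the polynomials $\partial f/\partial z_j$, forms a vanishing linear combination of them, extracts the factor $\prod_j(x-z_j)^{\ell_j-1}$, and evaluates the cofactor at each root. For the converse he notes that equal roots give proportional columns. His later treatment \cite[\S4.2]{zeng21} refers back to this proof.

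There are several variants. Wu and Zeng \cite[Lemma 3.2]{wz} replace evaluation by divisibility, which also covers factors of higher degree and several variables. A familiar alternative is to divide the linear combination by $f$ and use the uniqueness of partial fractions. Kostov \cite[\S4]{kostov}, working with real polynomials, changes coordinates to power sums and obtains a Vandermonde determinant. The span of the columns also appears as the tangent space of a multiple root locus in \cite[Lemma 2.1]{ls}.

We keep Zeng's first step, the differentiation of $f$, and his observation for the converse. What disappears is the calculation in between: there is no common factor to extract, no evaluation or expansion at the roots, and no change of coordinates. The earlier proofs are not long, so the saving is one of steps more than of pages. That the quotients $f(x)/(x-z_j)$ are eigenvectors of a companion matrix is classical; see for example \cite{tt}, where these eigenvectors are used to study the conditioning of roots. Zarhin \cite{zarhin} also works modulo $f$, for squarefree $f$, to find the rank of a different tangent map. We have not seen the regularity theorem derived from the eigenvector property, and that derivation is our contribution.

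We claim no novelty for the method of Lemma \ref{lem:gn}. Local uniqueness and Lipschitz continuity of the least squares solution are also known, through the tubular neighborhood theorems of \cite{wz,zeng21}.

\subsection{The pejorative manifold}

We follow the terminology of \cite{kahan,zeng}. A \emph{multiplicity structure} of degree $n$ is an array $\ell=[\ell_1,\dots,\ell_m]$ of positive integers with sum $n$. For $\bz=(z_1,\dots,z_m)^\top\in\C^m$ write
\begin{equation}\label{f}
f(x)=\prod_{j=1}^m(x-z_j)^{\ell_j}=x^n+g_1(\bz)x^{n-1}+\dots+g_n(\bz).
\end{equation}

\begin{definition}
The map $G_\ell=(g_1,\dots,g_n)^\top:\C^m\to\C^n$ is the \emph{coefficient operator} of $\ell$, and its image is the \emph{pejorative manifold}. A \emph{pejorative root} of $\ba\in\C^n$, or of the polynomial $x^n+a_1x^{n-1}+\dots+a_n$, is a solution $\bz$ of (\ref{normal}) with $G=G_\ell$.
\end{definition}

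In the rest of this section, $J$, $\kappa$ and $N_\ba$ refer to $G=G_\ell$.

\subsection{Regularity of the least squares problem}\label{sec:reg}

\begin{theorem}\label{thm:main}
For every multiplicity structure $\ell$ and every $\bz\in\C^m$, the rank of $J(\bz)$ is the number of distinct values among $z_1,\dots,z_m$. In particular, $J(\bz)$ has full column rank if and only if the entries of $\bz$ are distinct.
\end{theorem}

\begin{proof}
Column $j$ of $J(\bz)$ is the coefficient vector of $q_j=\partial f/\partial z_j$, a polynomial of degree less than $n$. Differentiating (\ref{f}) gives
\begin{equation}\label{key}
(x-z_j)\,q_j=-\ell_j f .
\end{equation}
Thus $q_j\ne0$ and $xq_j\equiv z_jq_j \pmod f$. In other words, $q_j$ is an eigenvector, with eigenvalue $z_j$, of the map that sends a polynomial $q$ of degree less than $n$ to the remainder of $xq$ modulo $f$. Columns with distinct $z_j$ are therefore independent by Lemma \ref{lem:eig}, and columns with equal $z_j$ are proportional by (\ref{key}).
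\end{proof}

\noindent\textbf{Remark.} In the basis $x^{n-1},\dots,x,1$, the map in the proof is the companion matrix $C$ of $f$, and the proof amounts to the identity
\[
C\,J(\bz)=J(\bz)\,\mathrm{diag}(z_1,\dots,z_m),\qquad
C=\begin{pmatrix}
-g_1&1&&\\
\vdots&&\ddots&\\
-g_{n-1}&&&1\\
-g_n&0&\cdots&0
\end{pmatrix}.
\]

The convergence theorem \cite[Theorem 3.4]{zeng} follows at once.

\begin{theorem}\label{thm:conv}
Let $\tilde\bz\in\C^m$ have distinct entries, and let $0<\theta<1$. There are a ball $B$ centered at $\tilde\bz$ and an $\eps>0$, depending only on $\ell,W,\tilde\bz,\theta$, with the following property. If $\tilde\bz$ is a pejorative root of $\ba$ and $\|\ba-G_\ell(\tilde\bz)\|_W\le\eps$, then the iteration (\ref{gn}) is well defined for every $\bz_0\in B$ and satisfies
\[
\|\bz_{k+1}-\tilde\bz\|\le\theta\,\|\bz_k-\tilde\bz\|,\qquad k=0,1,\dots .
\]
If moreover $\ba=G_\ell(\tilde\bz)$, the iterates converge to $\tilde\bz$ quadratically.
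\end{theorem}

\begin{proof}
By Theorem \ref{thm:main} we have $\tilde\bz\in U$. Apply Lemma \ref{lem:gn} with $\bz_*=\tilde\bz$, noting that $N_\ba(\tilde\bz)=\tilde\bz$.
\end{proof}

\subsection{The condition number and the error bound}

The number $\kappa(\bz)$ is the structure-preserving condition number of \cite{zeng}. By Theorem \ref{thm:main} it is finite whenever $\bz$ has distinct entries. It controls the effect of small perturbations of the data, including those that leave the pejorative manifold.

\begin{theorem}\label{thm:err}
Let $\bz\in\C^m$ have distinct entries, and let $0<\theta<1$. There are a ball $B$ centered at $\bz$ and an $\eps>0$, depending only on $\ell,W,\bz,\theta$, with the following property. If $\bz$ is a pejorative root of $\bb$ and
\[
\|G_\ell(\bz)-\bb\|_W+\|\bb-\hat\bb\|_W\le\eps,
\]
then $\hat\bb$ has exactly one pejorative root $\hat\bz$ in $B$, and
\begin{equation}\label{err}
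\|\hat\bz-\bz\|\le\frac{\kappa(\bz)}{1-\theta}\,\|\hat\bb-\bb\|_W .
\end{equation}
\end{theorem}

\begin{proof}
By Theorem \ref{thm:main}, Lemma \ref{lem:gn} applies with $\bz_*=\bz$ and $\ba=\hat\bb$. It gives the existence and uniqueness of $\hat\bz$. Since $\hat\bz=N_{\hat\bb}(\hat\bz)$ and $\bz=N_\bb(\bz)$,
\[
\hat\bz-\bz=\big[N_{\hat\bb}(\hat\bz)-N_{\hat\bb}(\bz)\big]+J^+(\bz)(\hat\bb-\bb).
\]
Hence $\|\hat\bz-\bz\|\le\theta\|\hat\bz-\bz\|+\kappa(\bz)\|\hat\bb-\bb\|_W$, which is (\ref{err}).
\end{proof}

With $\theta=\frac12$, inequality (\ref{err}) implies the bound of \cite[Theorem 3.6]{zeng},
\[
\|\hat\bz-\bz\|\le2\kappa(\bz)\big(\|G_\ell(\bz)-\bb\|_W+\|\bb-\hat\bb\|_W\big)+\text{higher order terms},
\]
and the case $\bb=G_\ell(\bz)$ gives \cite[Corollary 3.7]{zeng}. The residual term, the higher order terms, and the hypothesis made there that $\hat\bz$ is a local minimizer are not needed.

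The requirement that $\hat\bz$ lie near $\bz$ is implicit in the Taylor expansion used in \cite{zeng}, and it cannot be omitted. For $\ell=[1,1]$ and $\hat\bb=\bb=G_\ell(\bz)$, exchanging the two entries of $\bz$ gives a second exact solution.

\section{The GCD system}\label{sec:gcd}

To find the multiplicity structure, Zeng repeatedly refines an approximate GCD by the Gauss-Newton iteration. For completeness we derive his result on this step \cite[Lemma 4.1 and Theorem 4.2]{zeng}, by a routine use of B\'ezout's identity.

Let $p$ have degree $n\ge1$, and let $\tilde u$ be the monic GCD of $p$ and $p'$, of degree $d$. Put $\tilde v=p/\tilde u$ and $\tilde w=p'/\tilde u$. For polynomials $u,v,w$ of degrees at most $d$, $n-d$ and $n-d-1$, identified with their coefficient vectors, define
\[
\Phi(u,v,w)=(u_0,\;uv,\;uw),
\]
where $u_0$ is the coefficient of $x^d$ in $u$.

\begin{theorem}
The Jacobian of $\Phi$ has full column rank at $(\tilde u,\tilde v,\tilde w)$. For any weight matrix $W$, the Gauss-Newton iteration for $\Phi(u,v,w)=(1,p,p')$ converges quadratically to $(\tilde u,\tilde v,\tilde w)$ from every sufficiently close initial iterate.
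\end{theorem}

\begin{proof}
A triple $(q,r,s)$ in the kernel of the Jacobian satisfies
\[
q_0=0,\qquad \tilde vq+\tilde ur=0,\qquad \tilde wq+\tilde us=0 .
\]
Since $\tilde v$ and $\tilde w$ are coprime, there are polynomials $\alpha,\beta$ with $\alpha\tilde v+\beta\tilde w=1$. Then $q=-(\alpha r+\beta s)\tilde u$. But $q_0=0$ means that $\deg q<\deg\tilde u$, so $q=0$, and hence $r=s=0$. Convergence follows from Lemma \ref{lem:gn} with $G=\Phi$ and $\bz_*=(\tilde u,\tilde v,\tilde w)$.
\end{proof}

\begin{thebibliography}{10}

\bibitem{ds}
J.~E. Dennis and R.~B. Schnabel, \emph{Numerical Methods for Unconstrained Optimization and Nonlinear Equations}, Prentice-Hall, Englewood Cliffs, 1983.

\bibitem{kahan}
W.~Kahan, \emph{Conserving confluence curbs ill-condition}, Technical Report 6, Computer Science, University of California, Berkeley, 1972.

\bibitem{kostov}
V.~P. Kostov, \emph{On a stratification defined by real roots of polynomials}, arXiv:math/0208219, 2002.

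\bibitem{ls}
H.~Lee and B.~Sturmfels, \emph{Duality of multiple root loci}, arXiv:1508.00202, 2015.

\bibitem{or}
J.~M. Ortega and W.~C. Rheinboldt, \emph{Iterative Solution of Nonlinear Equations in Several Variables}, Academic Press, New York, 1970.

\bibitem{tt}
K.-C. Toh and L.~N. Trefethen, \emph{Pseudozeros of polynomials and pseudospectra of companion matrices}, Numer. Math., 68 (1994), pp.~403--425.

\bibitem{wz}
W.~Wu and Z.~Zeng, \emph{The numerical factorization of polynomials}, Found. Comput. Math., 17 (2017), pp.~259--286; arXiv:2103.04888.

\bibitem{zarhin}
Yu.~G. Zarhin, \emph{Polynomials in one variable and ranks of certain tangent maps}, arXiv:1010.0282, 2010.

\bibitem{zeng}
Z.~Zeng, \emph{Computing multiple roots of inexact polynomials}, Math. Comp., 74 (2005), pp.~869--903; arXiv:2301.07880.

\bibitem{zeng21}
Z.~Zeng, \emph{Geometric modeling and regularization of algebraic problems}, arXiv:2102.08330, 2021.

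\end{thebibliography}

\end{document}
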